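\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Bbb}{}
\renewcommand{\Bbb}{\mathbb}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\conv}{conv}

\title{The Cost of Dual Averaging on Uniformly Fat Sets:\\
Exact Exponents for Sampling, Integration and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of membership queries needed to run dual averaging on a $v$-uniformly fat set $S\subset\Rbb^n$, that is, a set in which every point lies in a convex subset holding a fraction $v$ of the volume. Krichene showed that the method has sublinear regret on such sets, and that it can be implemented if one can sample and integrate on $S$. We prove that for every fixed $v\in(\frac12,1)$, each of these two tasks takes $2^{n/2+o(n)}$ queries. We then find the exact base of the exponential for sampling the Hedge distribution with Lipschitz losses, as a function of the learning rate. The lower bounds hold on star-shaped sets, for one linear loss known in advance. Finally, for $q>\sqrt2$, the best per-round regret of any decision maker with $q^n$ queries is $1/q+o(1)$ times the Lipschitz constant times the diameter, and it is attained by learning on a finite cover.
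\end{abstract}

%==========================================================
\section{Introduction}

Our setting is online learning with Lipschitz losses on a compact set $S\subset\Rbb^n$ which the decision maker can only explore point by point. A \emph{query} at $s\in\Rbb^n$ tells whether $s\in S$. If so, it gives access to the value at $s$ of each loss, once that loss is revealed. The protocol is given in Problem~\ref{prob:online}.

\begin{algorithm}[h]
\floatname{algorithm}{Problem}
\caption{Online learning on a set $S$ given by a membership oracle.}
\label{prob:online}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE The decision maker queries points of its choice, adaptively and possibly at random.
\STATE It plays a point $s^{(t)}$ which some query has shown to lie in $S$.
\STATE An $L$-Lipschitz loss $\ell^{(t)}:S\to\Rbb_+$, fixed in advance, is revealed, and $\ell^{(t)}(s^{(t)})$ is paid.
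\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $L^{(t)}=\sum_{\tau\le t}\ell^{(\tau)}$, and let $D$ be the diameter of $S$. The regret is
\[
\Reg^{(T)}=\sum_{t=1}^T\ell^{(t)}(s^{(t)})-\min_{s\in S}L^{(T)}(s).
\]

Krichene~\cite{krichene} proved that dual averaging on densities, regularized by suitable Csisz\'ar divergences, has sublinear regret when $S$ is $v$-uniformly fat, a relaxation of convexity introduced in~\cite{kbtb}. For each of these regularizers the first iterate is the uniform distribution. For the entropy, the iterates are the Hedge distributions $x^{(t+1)}\propto e^{-\eta_{t+1}L^{(t)}}$, and the lack of convexity enters the regret bound only through a term $\ln(1/v)$. The concluding section of~\cite{krichene} suggests that the method, implemented by Markov chain Monte Carlo, may be more tractable than learning on a finite cover of $S$, and leaves its complexity open. Later work extended the regret bounds to metric spaces~\cite{bktb} and obtained regret of order $\sqrt T$ from a global optimization oracle~\cite{sn}. The cost of the underlying operations on $S$ is not counted in these results.

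When $S$ is convex, uniform sampling takes polynomially many queries~\cite{dfk}, and so does sampling the Hedge distribution for convex losses~\cite{lv,nr}. The closest work on nonconvex sets is that of Chandrasekaran, Dadush and Vempala~\cite{cdv}. They sample a star-shaped body in polynomial time when its kernel (the set of points which see the whole body) holds a constant fraction of the volume, and they show that linear optimization remains NP-hard in that case. Vempala and Wibisono~\cite{vw} extend polynomial sampling, from a warm start, to bodies satisfying isoperimetry and a volume growth condition. Uniform fatness resembles the kernel condition: each point sees a large convex set, but this set may now depend on the point.

For densities which are not log-concave, Holzm\"uller and Bach~\cite{hb} find optimal rates on the cube, up to factors depending on the dimension, and He and Zhang~\cite{hz} find the query complexity of log-smooth sampling on $\Rbb^n$ up to a constant factor in the exponent. There the domain is known and the difficulty lies in the potential. We are not aware of earlier bounds on the complexity of sampling uniformly fat sets with $v>\frac12$.

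\begin{table}[h]
\centering
\small
\def\arraystretch{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Feasible set & convex & $v$-uniformly fat, $\frac12<v<1$ & $v$-uniformly fat, $v\le\frac12$\\
\hline
Uniform distribution & polynomial & $2^{n/2+o(n)}$ & $R^{n+o(n)}$\\
\hline
Hedge distribution & polynomial (convex losses) & $\kappa(\beta)^{n+o(n)}$ & $R^{n+o(n)}$\\
\hline
Reference & \cite{dfk,lv} & Theorem~\ref{thm:sampling} & Example~\ref{ex:half}\\
\hline
\end{tabular}
\caption{Queries needed to draw one sample when $B(0,1)\subset S\subset B(0,R)$.}
\label{table:rates}
\end{table}

This article determines that complexity, as summarized in Table~\ref{table:rates}. For the Hedge iterate $x^{(t+1)}$, the relevant parameter is $\beta=\eta_{t+1}tLD/n$, and the base of the exponential is
\begin{equation}
\label{eq:kappa}
\kappa(\beta)=\max_{0\le u\le1}\Bigl(u^2+(1-u)^2e^{-2\beta u}\Bigr)^{-1/2}.
\end{equation}
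It equals $\sqrt2$ at $\beta=0$, grows like $\beta/\ln\beta$, and does not depend on $v\in(\frac12,1)$. Thus passing from $v=1$ to $v=0.99$, which barely changes the regret bound, makes the cost of accurate sampling exponential.

In Section~\ref{sec:poincare}, we prove a Poincar\'e inequality with constant $\kappa(\beta)^{n+o(n)}$ for a random walk on $S$. In Section~\ref{sec:sampling}, we turn it into a sampler, and construct sets on which no algorithm does better. In Section~\ref{sec:regret}, we find the optimal trade-off between queries and regret over all decision makers, and compare Hedge with learning on a cover. Section~\ref{sec:conclusion} lists what remains open.

%==========================================================
\section{A Poincar\'e Inequality on Uniformly Fat Sets}
\label{sec:poincare}

\subsection{Setting}

We write $|A|$ for the volume of $A$, and $\lambda=|\cdot|/|S|$ for the uniform distribution on $S$. Balls $B(s,r)$ are closed and Euclidean. All sets and functions are Borel.

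\begin{definition}
A \emph{piece} of a compact set $S\subset\Rbb^n$ is a closed convex set $K\subset S$ with $\lambda(K)\ge v$. The set $S$ is \emph{$v$-uniformly fat} if it is the union of its pieces. We denote by $\Scal$ the class of $v$-uniformly fat sets with $B(0,1)\subset S\subset B(0,R)$.
\end{definition}

Unless stated otherwise, $v\in(\frac12,1)$ and $\beta\ge0$ are fixed, and
\[
n\to\infty,\qquad R=R_n\to\infty,\qquad \ln R=o(n).
\]
One may take $R=n$. Statements are meant for $n$ large enough, and error terms are uniform over $S\in\Scal$ and over the losses. Note that $2\le D\le2R$. Set
\[
\gamma=2v-1,\qquad r_*=\frac{\gamma}{(n+1)^2},\qquad J=n^2,\qquad r_j=\frac{2^{-j}\gamma r_*}{4n(1+\beta)}\quad(0\le j\le J),
\]
and let $K[r]=\{s:B(s,r)\subset K\}$. The first lemma says that little volume lies near the boundary of the pieces. It is proved in the Appendix.

\begin{lemma}
\label{lem:interior}
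Let $S\in\Scal$. Every piece $K$ satisfies $\lambda(K[r_0])\ge\frac12+\frac\gamma4$. The union $S'$ of the sets $K[r_J]$ over all pieces $K$ is compact, and $\lambda(S\setminus S')\le(5R/r_*)^n2^{-J}$.
\end{lemma}

\subsection{Restricted Minkowski sums}

We will join each point $b\in S$ by segments to the points $a$ of a piece containing it. Since only some of the pairs $(a,b)$ are joined, the Brunn--Minkowski inequality does not bound the volume through which these segments pass. Its replacement is the inequality of Szarek and Voiculescu~\cite{sv} for restricted sums, in which the exponent $1/n$ becomes $2/n$. We need a version for a small fraction of the pairs. The Appendix derives it from the sharp Young inequality, a known route~\cite{lieb,barthe}. For $\delta\in(0,1)$, let
\[
\Delta(\delta)=\delta\exp\bigl(-\sqrt{2n\ln(1/\delta)}\bigr).
\]

\begin{lemma}
\label{lem:sums}
Let $A_1,A_2,C\subset\Rbb^n$ be bounded, with $|A_1|,|A_2|>0$. If $a_1+a_2\in C$ for a set of pairs $(a_1,a_2)\in A_1\times A_2$ of measure at least $\delta|A_1||A_2|$, then
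\[
|C|\ge\Delta(\delta)\bigl(|A_1|^{2/n}+|A_2|^{2/n}\bigr)^{n/2}.
\]
\end{lemma}

The function $\kappa$ appears when this inequality is combined with a weight.

\begin{definition}
A function $g:S\to[1,\infty)$ is an \emph{admissible weight} if $\int g\,d\lambda\le2$ and $\ln g$ is $(\beta n/D)$-Lipschitz. We associate to it the probability measure $\mu\propto g\lambda$.
\end{definition}

An admissible weight satisfies $g\le2e^{\beta n}$, and hence $\frac12\lambda\le\mu\le2e^{\beta n}\lambda$.

\begin{lemma}
\label{lem:quantile}
Let $g$ be admissible, $u\in[0,1]$ and $\delta\in(0,1)$. Let $H\ge0$ be bounded and vanish outside $S$. For $b\in S$, define the quantile
\[
M_u(b)=\min\bigl\{t\ge0:\ \lambda\{a\in S:H((1-u)b+ua)>t\}\le\delta\bigr\}.
\]
Then $\int M_u\,d\mu\le\Gamma\int H\,d\mu$, where $\Gamma=2e(\beta n+2)\kappa(\beta)^n/\Delta(\delta)$.
\end{lemma}

\begin{proof}
Fix $t\ge0$, and let $C=\{H>t\}\subset S$ and
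\[
E=\{M_u>t\}=\bigl\{b\in S:\ \lambda\{a\in S:(1-u)b+ua\in C\}>\delta\bigr\}.
\]
It suffices to show $\mu(E)\le\Gamma\mu(C)$ and to integrate in $t$. If $u=0$, then $E=C$. If $u=1$, then either $E$ is empty or $\mu(C)\ge\delta/2\ge1/\Gamma$. So assume $0<u<1$.

Split $E$ into the sets $E_j=E\cap\{e^j\le g<e^{j+1}\}$, $j\ge0$. At most $\beta n+2$ of them are nonempty. Fix $j$ with $\lambda_j:=\lambda(E_j)>0$. If $b\in E_j$ and $a\in S$, the point $(1-u)b+ua$ is within distance $uD$ of $b$. So if it lies in $C$, it lies in
\[
C_j=C\cap\bigl\{g\ge\max(1,e^{j-\beta nu})\bigr\}.
\]
Lemma~\ref{lem:sums}, applied to $uS$, $(1-u)E_j$ and $C_j$, gives
\begin{align*}
\int_Cg\,d\lambda
&\ge\Delta(\delta)\max(1,e^{j-\beta nu})\Bigl(u^2+(1-u)^2\lambda_j^{2/n}\Bigr)^{n/2}\\
&\ge\Delta(\delta)\Bigl(u^2+(1-u)^2e^{-2\beta u}(e^j\lambda_j)^{2/n}\Bigr)^{n/2}\\
&\ge\Delta(\delta)\,\frac{e^j\lambda_j}{2}\,\kappa(\beta)^{-n}
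&&\text{since }e^j\lambda_j\le\textstyle\int g\,d\lambda\le2\\
&\ge\frac{\Delta(\delta)}{2e}\,\kappa(\beta)^{-n}\int_{E_j}g\,d\lambda.
\end{align*}
Summing over $j$ gives $\mu(E)\le\Gamma\mu(C)$.
\end{proof}

\subsection{The ball walk with a random radius}

Consider the Markov kernel $P$ of Algorithm~\ref{alg:walk}. Each step costs one query. The small radii allow the walk to leave sharp corners of $S$.

\begin{algorithm}[h]
\caption{One step of the walk with weight $g$, from $s\in S$}
\label{alg:walk}
\begin{algorithmic}[1]
\STATE Draw $j$ uniformly from $\{0,\dots,J\}$, draw $s'$ uniformly from $B(s,r_j)$, and query $s'$.
\STATE If $s'\in S$, move to $s'$ with probability $\frac12\min(1,g(s')/g(s))$. In all other cases, stay at $s$.
\end{algorithmic}
\end{algorithm}

The kernel is reversible with respect to $\mu$ and holds with probability at least $\frac12$, so $0\le P\le I$ on $L^2(\mu)$. Its Dirichlet form
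\[
\Ecal(f)=\langle f,(I-P)f\rangle_\mu=\frac12\iint(f(s)-f(s'))^2P(s,ds')\mu(ds)
\]
therefore satisfies
\begin{equation}
\label{eq:decay}
\|Pf\|_{L^2(\mu)}^2\le\|f\|_{L^2(\mu)}^2-\Ecal(f).
\end{equation}

The next inequality is a weak Poincar\'e inequality in the sense of~\cite{rw}. We prove it by a path argument, as in~\cite{ds}, except that we take quantiles over the endpoint of the path instead of averages. This discards the few segments which cross congested regions, and is what allows Lemma~\ref{lem:quantile} to be used.

\begin{theorem}[Poincar\'e inequality]
\label{thm:poincare}
There is a number $C_P=\kappa(\beta)^{n+o(n)}$, depending only on $n,v,\beta,R$, with the following property. For every $S\in\Scal$, every admissible $g$, every bounded $f:S\to\Rbb_+$ and every median $\bar f$ of $f$ under $\lambda$,
\[
\Var_\mu f\le\int(f-\bar f)^2d\mu\le C_P\,\Ecal(f)+e^{-n^2/2}\sup f^2.
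\]
\end{theorem}

\begin{proof}
Let $H=0$ outside $S$, and for $s\in S$ let
\[
H(s)=\sum_{j=0}^J\frac1{|B(s,r_j)|}\int_{S\cap B(s,r_j)}(f(s)-f(y))^2dy.
\]
Since $r_0\beta n/D\le1$, every proposal in $S$ is accepted with probability at least $1/(2e)$. Thus
\begin{equation}
\label{eq:energy}
\int H\,d\mu\le4e(J+1)\Ecal(f).
\end{equation}

\emph{Nearby points.} Suppose that $B(s,d)\subset S$ with $r_J\le d\le r_0$, and that $\|s-s'\|\le d/(2n)$. Choose $r_j\in(d/2,d]$. The ball of radius $(1-\frac1{2n})r_j$ around $(s+s')/2$ lies in $B(s,r_j)\cap B(s',r_j)\subset S$, and has at least half the volume of $B(s,r_j)$. Averaging the bound $(f(s)-f(s'))^2\le2(f(s)-f(y))^2+2(f(s')-f(y))^2$ over $y$ in this ball gives
\begin{equation}
\label{eq:near}
(f(s)-f(s'))^2\le4\bigl(H(s)+H(s')\bigr).
\end{equation}

\emph{Segments.} Let $d(u)=(1-u)r_J+ur_0$. Define a grid $U\subset[0,1]$ by $u_0=0$ and $u_{i+1}=\min(1,u_i+d(u_i)/(4nR))$, stopping at $1$. The slope of $d$ is at least $r_0/2$, so each step but the last multiplies $d$ by at least $1+r_0/(8nR)\ge2^{r_0/(8nR)}$. Hence $U$ has at most
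\[
N=10nRJ/r_0=e^{o(n)}
\]
points. Let $K$ be a piece, $b\in K[r_J]$ and $a\in K[r_0]$. By convexity, $(1-u)b+ua\in K[d(u)]$. As $\|a-b\|\le2R$, inequality~\eqref{eq:near} applies to consecutive grid points on this segment. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:path}
(f(b)-f(a))^2\le8N\sum_{u\in U}H((1-u)b+ua).
\end{equation}

\emph{Comparison with the median.} Take $\delta=\gamma/(8N)$ in Lemma~\ref{lem:quantile}. Let $b\in S'$, and let $K$ be a piece with $b\in K[r_J]$. Consider the points $a\in K[r_0]$ such that $H((1-u)b+ua)\le M_u(b)$ for all $u\in U$. By Lemma~\ref{lem:interior} and a union bound, they have $\lambda$-measure at least $\frac12+\frac\gamma4-\frac\gamma8>\frac12$. So they include a point with $f(a)\le\bar f$ and a point with $f(a)\ge\bar f$. Applying~\eqref{eq:path} to one of the two,
\[
(f(b)-\bar f)^2\le8N\sum_{u\in U}M_u(b).
\]
We integrate over $S'$, using Lemma~\ref{lem:quantile} and~\eqref{eq:energy}, and obtain
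\[
\int_{S'}(f-\bar f)^2d\mu\le C_P\,\Ecal(f),\qquad C_P=32e(J+1)N^2\Gamma.
\]
Since $\ln(1/\delta)=o(n)$, we have $\Delta(\delta)=e^{-o(n)}$ and $C_P=\kappa(\beta)^{n+o(n)}$. Outside $S'$ we use $(f-\bar f)^2\le\sup f^2$ and
\[
\mu(S\setminus S')\le2e^{\beta n}(5R/r_*)^n2^{-n^2}\le e^{-n^2/2}.\qedhere
\]
\end{proof}

%==========================================================
\section{Sampling the Hedge Distribution}
\label{sec:sampling}

We write the Hedge distribution as $\pi\propto e^{-V}\lambda$, with $V=\eta_{t+1}L^{(t)}$.

\begin{definition}
An \emph{$\epsilon$-sampler} is a randomized algorithm which is given $n,v,\beta,R$, and whose queries return membership in $S$ and, on $S$, the value of $V$. For every $S\in\Scal$ and every $(\beta n/D)$-Lipschitz function $V$ on $S$, the law of its output must be within total variation distance $\epsilon$ of $\pi$. Its cost is the largest number of queries it can make.
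\end{definition}

\subsection{Upper bound}

The walk is run on a mixture of $\pi$ and $\lambda$, as in defensive importance sampling~\cite{hesterberg}. The uniform component lets it cross regions of high loss. The normalization of $\pi$ is unknown, so Algorithm~\ref{alg:sampler} increases the share of $\pi$ by doubling.

\begin{algorithm}[h]
\caption{Sampler for $\pi\propto e^{-V}\lambda$}
\label{alg:sampler}
\begin{algorithmic}[1]
\FOR{$i=0,\dots,\lceil3\beta n\rceil$}
\STATE Let $g_i=1+2^ie^{V(0)-\beta n-V}$.
\FOR{$n$ independent trials}
\STATE From a uniform point of $B(0,1)$, run $\lceil n^2C_P\rceil$ steps of the walk with weight $g_i$, ending at $s$.
\STATE With probability $1-1/g_i(s)$, output $s$ and stop.
\ENDFOR
\ENDFOR
\STATE Output $0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
Algorithm~\ref{alg:sampler} is an $e^{-\Omega(n)}$-sampler of cost $\kappa(\beta)^{n+o(n)}$.
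\end{proposition}

\begin{proof}
The cost follows from the value of $C_P$. Consider first the walk with an admissible weight, and let $f_k$ be the density with respect to $\mu$ after $k$ steps. By reversibility $f_{k+1}=Pf_k$, so $0\le f_k\le\sup f_0\le2R^n$. By~\eqref{eq:decay} and Theorem~\ref{thm:poincare},
\[
\Var_\mu f_{k+1}\le\Bigl(1-\frac1{C_P}\Bigr)\Var_\mu f_k+\frac{4R^{2n}e^{-n^2/2}}{C_P}.
\]
Thus $\Var_\mu f_k\le4R^{2n}(e^{-k/C_P}+e^{-n^2/2})$. After $\lceil n^2C_P\rceil$ steps, the total variation distance to $\mu$ is at most $e^{-n^2/5}$.

Now let $c_i=\int(g_i-1)\,d\lambda=2^ic_0$. Since $|V-V(0)|\le\beta n$, we have $e^{-2\beta n}\le c_0\le1$. So the first index $i^\star$ with $c_{i^\star}\ge\frac12$ is at most $\lceil3\beta n\rceil$, and $c_i\le1$ for all $i\le i^\star$. The Lipschitz constant of $\ln g_i$ is at most that of $V$. Hence $g_0,\dots,g_{i^\star}$ are admissible.

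At a total error of $n(i^\star+1)e^{-n^2/5}$, we may replace the endpoints of the walks in these stages by exact samples from the measures proportional to $g_i\lambda$. An output produced in these stages then has density proportional to $g_i-1$, so its law is $\pi$. Each trial of stage $i^\star$ succeeds with probability $c_{i^\star}/(1+c_{i^\star})\ge\frac13$. The algorithm therefore goes beyond that stage with probability at most $(2/3)^n$.
\end{proof}

\subsection{Uniformly fat sets with a hidden part}
\label{sec:construction}

We now build sets on which the bottleneck allowed by Lemma~\ref{lem:quantile} occurs, and is hard to find. We attach many cones to a flat cylindrical base. Each cone uses only the base points which are nearly orthogonal to its apex. In high dimension this is almost the whole base, so each cone is large. Yet by orthogonality, all the cones pass through a common narrow waist. We tilt them in a random direction, and enclose everything between the base and the waist in a convex body of revolution.

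Fix $h\in(0,1)$ and a sequence $\sigma=\sigma_n\ge0$ with limit $\sigma_*\in[0,1]$. The limiting radius of the waist will be
\[
w=\sqrt{h^2+(1-h)^2\sigma_*^2}\in(0,1).
\]
Let $\theta=n^{-1/3}$, let $\mathbb B$ be the unit ball of $\Rbb^{n-1}$, and let $e_1\in\Rbb^{n-1}$ be a unit vector. We use coordinates $(y,u)\in\Rbb^{n-1}\times\Rbb$ for the point
\begin{equation}
\label{eq:coordinates}
\Bigl(2y,\ \tfrac R2\bigl(u-\tfrac{1+h}2\bigr)\Bigr)\in\Rbb^n.
\end{equation}
Volumes are computed in these coordinates, which does not affect their ratios. The base and the convex body of revolution are
\[
F=\mathbb B\times[1,1+\theta],\qquad
S_0=\bigl\{(y,u):\ h\le u\le1+\theta,\ \|y\|\le\min(1,1-\theta(1-u))\bigr\}.
\]
The tilt $\Lambda$ is the positive solution of
\[
1+\Lambda^2+2\theta\Lambda+\sigma^2=\frac{2-4\theta}{1-h+\theta}.
\]
It exists for large $n$, and $(1-h)^2\Lambda^2\to1-w^2$. Let $Z=\{z\in\sigma\mathbb B:|\langle z,e_1\rangle|\le\theta\}$. For $z\in Z$, put $b_z=\Lambda e_1+z$ and
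\[
F_z=\bigl\{(y,u)\in F:\ |\langle y,e_1\rangle|\le\theta,\ |\langle y,b_z\rangle|\le\theta\bigr\},\qquad
K_z=\conv\bigl(\{(b_z,0)\}\cup F_z\bigr).
\]
By the choice of $\Lambda$,
\begin{equation}
\label{eq:tilt}
(1-h+\theta)(1+\|b_z\|^2)\le2-4\theta.
\end{equation}

\begin{lemma}
\label{lem:cones}
The following hold uniformly in $z\in Z$.
\begin{enumerate}
\item[(i)] $|K_z|\ge|F_z|\ge(1-o(1))|S_0|$.
\item[(ii)] $K_z\setminus S_0=K_z\cap\{u<h\}$, and this set has volume at most $h^n|K_z|$.
\item[(iii)] If $(Y,u)\in K_z\setminus S_0$, then $\langle Y,e_1\rangle>0$, and the angle between $Y$ and $e_1$ has sine at most $w+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $|S_0\setminus F|\le|\mathbb B|\int_0^1(1-\theta t)^{n-1}dt\le|\mathbb B|/(\theta n)=\theta|F|$. For $y$ uniform in $\mathbb B$, the mean of $\langle y,b\rangle^2$ is $\|b\|^2/(n+1)$. As $\|b_z\|$ is bounded, Chebyshev's inequality gives $|F_z|\ge(1-O(\theta))|F|$.

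(ii) A point of $K_z$ has the form
\[
(Y,u)=\bigl((1-\alpha)b_z+\alpha y,\ \alpha t\bigr),\qquad\alpha\in[0,1],\quad(y,t)\in F_z.
\]
In particular $\alpha\le u\le\alpha+\theta$. Suppose $u\ge h$. Then $\xi=1-\alpha$ is at most $1-h+\theta$, and~\eqref{eq:tilt} gives
\[
\|Y\|^2\le\xi^2\|b_z\|^2+2\xi\theta+(1-\xi)^2
=1-2\xi+2\xi\theta+\xi^2(1+\|b_z\|^2)\le1-2\theta\xi\le(1-\theta\xi)^2.
\]
Since $\xi\ge\max(0,1-u)$, the point lies in $S_0$. If instead $u<h$, the point is outside $S_0$, and $\alpha<h$. It then lies in the copy of $K_z$ shrunk by the factor $h$ towards the apex, which has volume $h^n|K_z|$.

(iii) Write $Y=(1-\alpha)\Lambda e_1+W$, where $W=(1-\alpha)z+\alpha y$ and $\alpha<h$. Since $|\langle y,z\rangle|\le(1+\Lambda)\theta$,
\[
|\langle W,e_1\rangle|\le\theta,\qquad\|W\|^2\le\alpha^2+(1-\alpha)^2\sigma^2+(1+\Lambda)\theta.
\]
So $\langle Y,e_1\rangle\ge(1-\alpha)\Lambda-\theta>0$, and the squared tangent of the angle is at most
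\[
\frac{\|W\|^2}{((1-\alpha)\Lambda-\theta)^2}
\le\frac{(h/(1-h))^2+\sigma^2}{\Lambda^2}+o(1)=\frac{w^2}{1-w^2}+o(1).\qedhere
\]
\end{proof}

Let $S$ be the union of $S_0$ and finitely many cones $K_z$. We call $S\setminus S_0$ its \emph{hidden part}. The set $S$ is compact, and it is star-shaped about the point $(y,u)=(0,1)$. By~\eqref{eq:coordinates} and~\eqref{eq:tilt}, its diameter is at most
\[
\bar D=\tfrac R2(1+\theta)+4\sqrt{2/(1-h)}=(1+o(1))\tfrac R2,
\]
and $B(0,1)\subset S_0\subset S\subset B(0,R)$. By Lemma~\ref{lem:cones}(i),
\begin{equation}
\label{eq:fat}
S\in\Scal\quad\text{as soon as $\lambda(S_0)\ge v'$ for a constant $v'>v$.}
\end{equation}
For a rotation $O$ of $\Rbb^{n-1}$, let $OS=\{(Oy,u):(y,u)\in S\}$. Note that $OS_0=S_0$. The next lemma is the usual indistinguishability argument of oracle complexity~\cite{ny}.

\begin{lemma}
\label{lem:hidden}
Let $O$ be a uniformly random rotation, and let the losses be fixed functions of $u$. An algorithm making at most $Q$ queries on $OS$ queries a point of the hidden part with probability at most $Qw^{n-o(n)}$. Outside this event, it behaves as it does on $S_0$ with the same random choices.
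\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and consider its first $Q$ queries on $S_0$. They do not depend on $O$. The run on $OS$ is the same until one of them falls in $OS\setminus S_0$. By Lemma~\ref{lem:cones}(iii), this can happen for a given query $(Y,u)$ only if $Y\neq0$ and $Oe_1$ is within an angle $\varphi<\pi/2$ of $Y$, where $\sin\varphi=w+o(1)$. That event has probability
\[
\frac{\int_0^\varphi\sin^{n-3}t\,dt}{\int_0^\pi\sin^{n-3}t\,dt}\le\frac{(\pi/2)\sin^{n-3}\varphi}{2/(n-2)}=w^{n-o(n)}.
\]
A union bound over the queries finishes the proof.
\end{proof}

\subsection{Query complexity}

\begin{theorem}[Cost of the Hedge distribution]
\label{thm:sampling}
Fix $v\in(\frac12,1)$, $\beta\ge0$ and $\epsilon\in(0,1-v)$. The least cost of an $\epsilon$-sampler is
\[
\kappa(\beta)^{n+o(n)}.
\]
The lower bound holds even if $S$ is star-shaped and $V$ is a linear function known in advance.
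\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $h$ attain the maximum in~\eqref{eq:kappa}. The maximized expression equals $1$ at $u=0$ and $u=1$, and is at least $\sqrt2$ at $u=\frac12$, so $h\in(0,1)$. Set
\[
\beta_n=\frac{\beta R}{2\bar D},\qquad V(y,u)=\beta_nnu,\qquad\sigma=e^{\theta-\beta_nh}.
\]
By~\eqref{eq:coordinates}, $V$ is linear up to an irrelevant constant, and its Lipschitz constant is $\beta n/\bar D\le\beta n/D$. Moreover $\beta_n\le\beta$ and $\beta_n\to\beta$, so $\sigma_*=e^{-\beta h}$ and $w=1/\kappa(\beta)$.

Let $z_1,z_2,\dots$ be dense in $Z$. Put $S_k=S_0\cup K_{z_1}\cup\dots\cup K_{z_k}$ and $S_\infty=\bigcup_kS_k$. For $z\in Z$ and $0<u\le1$, we have
\[
((1-u)b_z,u)=(1-u)(b_{z_i},0)+u\Bigl(\tfrac{1-u}u(z-z_i),1\Bigr),
\]
and the last point lies in $F_{z_i}$ when $z_i$ is close enough to $z$. So the section of $S_\infty$ at height $u$ contains a translate of $(1-u)Z$. By Chebyshev's inequality, $|Z|\ge\frac12\sigma^{n-1}|\mathbb B|$. Therefore
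\[
\int_{S_\infty\setminus S_0}e^{-V}\ge|Z|\int_0^{1/n}(1-u)^{n-1}e^{-\beta nu}du
\ge\frac{e^{\theta(n-1)-1-\beta}}{2n}\,|\mathbb B|e^{-\beta_nnh},
\]
whereas $\int_{S_0}e^{-V}\le2|\mathbb B|e^{-\beta_nnh}$. The ratio of the first integral to the second tends to infinity.

Fix $p\in(\epsilon,1-v)$. By monotone convergence, there is a first $k\ge1$ such that the Hedge distribution on $S_k$ gives mass at least $p$ to the hidden part. We check that $S=S_k$ belongs to $\Scal$. The weight $e^{-V}$ is at least as large on the hidden part as anywhere on $S_0$. So by minimality of $k$, the hidden part of $S_{k-1}$ holds less than a fraction $p$ of the volume of $S_{k-1}$. Together with Lemma~\ref{lem:cones}(ii), this gives
\[
|S_0|\ge(1-p)|S_{k-1}|\ge(1-p)(1-h^n)|S_k|.
\]
Since $1-p>v$, condition~\eqref{eq:fat} holds.

On each set $OS$, an $\epsilon$-sampler of cost $Q$ must output a hidden point with probability at least $p-\epsilon$. Counting the output as one more query, Lemma~\ref{lem:hidden} gives $(Q+1)\kappa(\beta)^{-n+o(n)}\ge p-\epsilon$.
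\end{proof}

The case $\beta=0$ is uniform sampling, so it applies to the first iterate of dual averaging with any $\omega$-potential. In that case a warm start does not help: the algorithm may know $S_0$, and the uniform distribution on $S_0$ has density at most $1/v$ with respect to $\lambda$. The same exponent governs integration on $S$, the operation which~\cite{krichene} assumes in order to compute the Bregman projection.

\begin{corollary}
Fix $v\in(\frac12,1)$ and $0<\epsilon<(1-v)/4$. The least number of queries needed to estimate $\int_S\ell\,d\lambda$ within $\epsilon LD$, with probability $\frac23$, for all $S\in\Scal$ and all $L$-Lipschitz $\ell$, is $2^{n/2+o(n)}$. The lower bound holds for a known affine $\ell$.
\end{corollary}

\begin{proof}
For the upper bound, average $\ell$ over $O(\epsilon^{-2})$ outputs of Algorithm~\ref{alg:sampler}. For the lower bound, take the set $S$ of the last proof with $\beta=0$, $h=\frac12$ and $p\in(4\epsilon,1-v)$, and let $\ell=LRu/2$. The mean of $u$ is $1-o(1)$ on $S_0$, and at most $1+\theta-p/2$ on $OS$. So the two means of $\ell$ differ by more than $2\epsilon L\bar D$, and no answer is correct for both sets. The runs on $S_0$ and $OS$ must then differ with probability at least $\frac13$, and Lemma~\ref{lem:hidden} applies with $w=1/\sqrt2$.
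\end{proof}

\begin{example}[The threshold $v=\frac12$]
\label{ex:half}
For $v\le\frac12$, the class $\Scal$ contains $B(0,1)\cup B(z,1)$ whenever $\|z\|=R-1$. If $z$ is uniform on this sphere, the computation in Lemma~\ref{lem:hidden} shows that a given point lies in $B(z,1)$ with probability at most $n(R-1)^{2-n}$. So for fixed $\epsilon<\frac12$, an $\epsilon$-sampler needs $R^{n-o(n)}$ queries, even when $V=0$. Rejection sampling from $B(0,R)$ uses $O(R^ne^{2\beta n})=R^{n+o(n)}$ queries.
\end{example}

%==========================================================
\section{Regret under a query budget}
\label{sec:regret}

A decision maker need not sample from any particular distribution, so we now consider all strategies for Problem~\ref{prob:online}. They may depend on $n,v,R,L$ and $T$. We first show that a single trajectory of the walk covers $S$.

\begin{proposition}
\label{prop:cover}
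Fix $\alpha\in(0,1/\sqrt2]$. Run the walk with $\beta=0$ and $g=1$ from a uniform point of $B(0,1)$. After $\alpha^{-n}e^{o(n)}$ steps, with probability $1-o(1)$, every point of $S$ is within distance $(\alpha+\frac1n)D$ of a visited point.
\end{proposition}

\begin{proof}
Fix $s\in S$, a piece $K$ containing $s$, and $A=S\cap B(s,\alpha D)$. Let $f\ge0$ be bounded and vanish on $A$. We use the notation of the proof of Theorem~\ref{thm:poincare}, with $\mu=\lambda$.

For $a\in K[r_0]$, the point $b=s+\alpha(a-s)$ lies in $A$ and in $K[\alpha r_0]\subset K[r_J]$. So~\eqref{eq:path} applies, with $f(b)=0$. For each $u$, the map $a\mapsto(1-u)b+ua$ is a homothety of ratio at least $\alpha$. Also, by Lemma~\ref{lem:interior}, $f\ge\bar f$ on a subset of $K[r_0]$ of measure at least $\gamma/4$. Integrating~\eqref{eq:path} in $a$ therefore gives
\[
\frac\gamma4\bar f^2\le\int_{K[r_0]}f^2d\lambda\le8N^2\alpha^{-n}\int H\,d\lambda.
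\]
We combine this with~\eqref{eq:energy}, Theorem~\ref{thm:poincare} and the bound $f^2\le2(f-\bar f)^2+2\bar f^2$. Since $\kappa(0)=\sqrt2\le1/\alpha$, we get
\begin{equation}
\label{eq:killed}
\int f^2d\lambda\le C'\Ecal(f)+2e^{-n^2/2}\sup f^2,\qquad C'=\alpha^{-n}e^{o(n)}.
\end{equation}

Let $f_k$ be the density at time $k$ of the walk killed on $A$. Then $f_k$ vanishes on $A$, $f_{k+1}=1_{S\setminus A}Pf_k$, and $0\le f_k\le R^n$. By~\eqref{eq:decay} and~\eqref{eq:killed}, as in Proposition~\ref{prop:upper},
\[
\int f_k^2\,d\lambda\le R^{2n}\bigl(e^{-k/C'}+2e^{-n^2/2}\bigr).
\]
For $k=\lceil n^2C'\rceil$, the walk has thus avoided $A$ with probability $\int f_k\,d\lambda\le e^{-n^2/5}$. Finally, $S$ contains a $(D/n)$-net of at most $(3n)^n$ points, and we take a union bound over $s$ in this net.
\end{proof}

\begin{theorem}[Optimal regret with $q^n$ queries]
\label{thm:regret}
Fix $v\in(\frac12,1)$ and $q>\sqrt2$, and let $T/n\to\infty$. Let $\epsilon_n$ be the infimum of the numbers $\epsilon$ for which some decision maker, with at most $q^n$ queries in total, guarantees
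\[
\frac{\mathbb E\Reg^{(T)}}T\le\epsilon LD
\]
for all $S\in\Scal$ and all sequences of $L$-Lipschitz losses. Then $\epsilon_n\to1/q$. The bound $\liminf\epsilon_n\ge1/q$ holds for all $q>1$, even if the same known affine loss is used at every iteration.
\end{theorem}

\begin{proof}
For the upper bound, take $\alpha\in(1/q,1/\sqrt2)$. The walk of Proposition~\ref{prop:cover} uses fewer than $q^n$ queries. Run the finite Hedge algorithm on the visited points. Their diameter $D'\le D$ is known, and each loss varies by at most $LD'$ on them. So the expected regret against the best visited point is at most $LD\sqrt{(T/2)\,n\ln q}=o(TLD)$, by Theorem~2.2 of~\cite{cbl}. With probability $1-o(1)$, the cumulative loss of that point is within $(\alpha+\frac1n)TLD$ of the minimum over $S$, and it is always within $TLD$. Hence $\limsup\epsilon_n\le\alpha$, and we let $\alpha$ decrease to $1/q$.

For the lower bound, use the construction of Section~\ref{sec:construction} with $h<1/q$ and $\sigma=0$, so that $w=h$ and there is a single cone $K_0$. The set $S=S_0\cup K_0$ has $\lambda(S_0)\ge1-h^n$, so it belongs to $\Scal$ by~\eqref{eq:fat}. Let $\ell^{(t)}=LRu/2$ for all $t$. This loss is nonnegative, vanishes at the apex, and is at least $LRh/2\ge(h-o(1))LD$ on $S_0$. By Lemma~\ref{lem:hidden}, the decision maker finds a point of $OS\setminus S_0$ with probability at most $q^nh^{n-o(n)}=o(1)$. So for some $O$, its expected regret is at least $(h-o(1))TLD$. We let $h$ increase to $1/q$.
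\end{proof}

We can now compare Hedge with learning on a cover. Take $T=n^2$ and the constant learning rate $\eta=\beta n/(TLD)$, with $\beta\ge1$. The bound for entropy dual averaging in~\cite{krichene}, with the losses shifted into $[0,LD]$, states that for $d\in(0,1]$,
\[
\frac{\mathbb E\Reg^{(T)}}T\le\frac{\eta(LD)^2}2+LDd+\frac1{T\eta}\ln\frac1{vd^n}.
\]
With $d=1/\beta$, the right side is $\bigl(\frac{1+\ln\beta}\beta+o(1)\bigr)LD$. By Proposition~\ref{prop:upper}, all $T$ actions can be drawn with $\kappa(\beta)^{n+o(n)}$ queries. By Theorem~\ref{thm:regret}, the optimal per-round regret for this budget is $(1/\kappa(\beta)+o(1))LD$.

The two coefficients are equivalent as $\beta\to\infty$, because $\kappa(\beta)\sim\beta/\ln\beta$. Indeed, the choice $u=(\ln\beta)/\beta$ in~\eqref{eq:kappa} gives $\kappa(\beta)^{-2}\le(1+\ln^2\beta)/\beta^2$. Conversely, let $u_1=(\ln\beta-\ln\ln\beta)/\beta$. For $u\ge u_1$ we have $u^2\ge u_1^2$, and for $u\le u_1$ we have $(1-u)^2e^{-2\beta u}\ge(1-u_1)^2(\ln\beta)^2/\beta^2$. So Hedge approaches the optimal trade-off when the target regret is small, while a cover attains it for every $q>\sqrt2$.

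%==========================================================
\section{Concluding Remarks}
\label{sec:conclusion}

We determined the exponential cost of sampling the Hedge distribution, of integrating, and of reaching a given regret, on uniformly fat sets given by a membership oracle. The efficiency statement of~\cite{krichene} is conditional on being able to integrate on $S$, and our results show that this condition cannot be removed for any $v<1$. They also show that, in the worst case, no method needs exponentially fewer queries than learning on a cover. Fatness with $v>\frac12$ is still useful, since it lowers the cost of uniform sampling from $R^{n+o(n)}$ to $2^{n/2+o(n)}$.

Several questions remain. We have not matched the lower bound of Theorem~\ref{thm:regret} for $q<\sqrt2$, where the budget is too small for our walk to mix. We have not determined the $o(n)$ terms, which carry the dependence on $v$. For polynomial $R$, our upper bounds give $O(\sqrt{n\ln n})$. For $\omega$-potentials other than the exponential, we have treated only the first iterate. Finally, our lower bounds concern the oracle model, and do not apply when $S$ is given as a short explicit list of convex sets.

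%==========================================================
%==========================================================
\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:interior}}

\begin{proof}
We first show that every piece $K$ contains a ball of radius $r_*$. Suppose $K$ lies in a slab of width $d<2$. Some point $s\in B(0,1)\subset S$ is at distance at least $1-d/2$ from the slab. Let $K'$ be a piece containing $s$. Then $\lambda(K\cap K')\ge2v-1=\gamma$, so some hyperplane in the slab meets $K'$ in a set of area at least $\gamma|S|/d$. The cone over this set with apex $s$ lies in $S$, so
\[
\frac{1-d/2}n\cdot\frac{\gamma|S|}d\le|S|,\qquad\text{and hence}\qquad d\ge\frac\gamma{n+1}.
\]
Thus $K$ has width at least $\gamma/(n+1)$ in every direction. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(n+1)$ times the width in the normal direction~\cite{schneider}. So the ball of radius $r_*$ around the centroid lies in $K$.

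Shrinking $K$ towards its centroid by the factor $1-r_0/r_*$ gives a subset of $K[r_0]$. Therefore
\[
\lambda(K[r_0])\ge v(1-nr_0/r_*)\ge v-\tfrac\gamma4=\tfrac12+\tfrac\gamma4.
\]

For the second claim, take an $(r_*/2)$-net of $B(0,R)$ with at most $(5R/r_*)^n$ points. For $z$ in the net, let $S(z)$ be the union of the pieces containing $B(z,r_*/2)$. By the first part, these sets cover $S$. They are compact, and so is $S'$, by the Blaschke selection theorem and the continuity of volume on convex bodies~\cite{schneider}. Let $\xi=2r_J/r_*$. By convexity of each piece, $z+(1-\xi)(S(z)-z)\subset S(z)\cap S'$. Hence
\[
\lambda(S(z)\setminus S')\le1-(1-\xi)^n\le n\xi\le2^{-J},
\]
and we sum over the net.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sums}}

\begin{proof}
We use the sharp Young inequality~\cite{beckner,bl} in the following form. Let $z_1,z_2,z_3\in(0,1)$ have sum $1$, and let $p_i=1/(1-z_i)$. Then for nonnegative functions on $\Rbb^n$,
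\[
\iint f_1(a_1)f_2(a_2)f_3(a_1+a_2)\,da_1da_2\le e^{nc/2}\prod_{i=1}^3\|f_i\|_{p_i},
\qquad c=\sum_{i=1}^3\bigl(z_i\ln z_i-(1-z_i)\ln(1-z_i)\bigr).
\]
Let $\Sigma=|A_1|^{2/n}+|A_2|^{2/n}$ and $\alpha_i=|A_i|^{2/n}/\Sigma$. For $\xi\in(0,1)$, take $(z_1,z_2,z_3)=(\xi\alpha_1,\xi\alpha_2,1-\xi)$. Using $-(1-z)\ln(1-z)\le z$ for $z_1$ and $z_2$, and $(1-\xi)\ln(1-\xi)\le-\xi(1-\xi)$, we find
\[
c\le\xi(\alpha_1\ln\alpha_1+\alpha_2\ln\alpha_2)+\xi^2.
\]
Apply the inequality to the indicators of $A_1$, $A_2$ and $C$. Since $(\alpha_1^{\alpha_1}\alpha_2^{\alpha_2})^{n/2}=|A_1|^{\alpha_1}|A_2|^{\alpha_2}\Sigma^{-n/2}$, it gives
\[
\delta|A_1||A_2|\le e^{n\xi^2/2}\,|A_1||A_2|\bigl(|C|\,\Sigma^{-n/2}\bigr)^{\xi}.
\]
With $l=\ln(1/\delta)$, this reads $|C|\ge\Sigma^{n/2}\exp(-l/\xi-n\xi/2)$. The choice $1/\xi=1+\sqrt{n/(2l)}$ gives $l/\xi+n\xi/2\le l+\sqrt{2nl}$, as required.
\end{proof}

\end{document}
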